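# Differential Privacy for SPARQL Histograms with a Separate Error Bound for Every Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buil-Aranda, Lobo and Olmedo answer counting and grouping SPARQL queries under $(\epsilon,\delta)$-differential privacy by adding noise scaled to elastic sensitivity. Their mechanism, like the best later ones for grouped joins, uses one noise scale for the whole histogram, so one sensitive group can drown all the others. We give a pure $\epsilon$-differentially private algorithm that adapts to each group. It handles any fixed basic graph pattern with filters, given a public set of keys and a public bound $N$ on the number of solution mappings. Its expected time is polynomial in the input size and $N$. With probability $1-\beta$, the error in a group is at most a constant times what that group loses when $O(\epsilon^{-1}w\log^2(2w)\log(\log N/\beta))$ individuals are removed. Here $w$, which the algorithm is not told, is at most the largest number of groups in which a participant of that group takes part. For counts without DISTINCT, we prove that this number of individuals is optimal in the worst case up to the factor $\log^2(2w)$, and up to a constant when a bound on $w$ is supplied. For DISTINCT counts the upper bound holds for a relaxed measure of loss.

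**Keywords:** Differential Privacy, SPARQL, GROUP BY, down sensitivity

## 1. Introduction

Statistical tables are published whole, but they are read one cell at a time. A small town that consults a table of employment figures cares about its own row. It gains little from learning that the noise added to protect individuals is negligible compared with the figure for the capital.

Differential privacy [2] makes the protection of individuals precise. Buil-Aranda, Lobo and Olmedo [1] brought it to RDF by partitioning a graph into individuals through a *dp-schema*. Their main result [1, Theorem 3] answers counting and grouping queries with $(\epsilon,\delta)$-privacy, assuming bounded predicate multiplicities and joins that can be arranged in a chain. Its noise is scaled to elastic sensitivity [3], a single number for the entire query.

For a single count, much better methods are now known. The error can be made proportional to the *down sensitivity*, the loss caused by removing a few individuals actually present in the data, with an optimal doubly logarithmic overhead [4]. For $d$ groups over general joins there are two established options. One may treat the groups separately and divide the privacy budget, which costs a factor $d$, or about $\sqrt d$ when $\delta>0$. Or one may use the vector mechanism of Dong, Sun and Yi [5], which needs $\delta>0$ and again puts one noise scale on all groups.

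The question left open is whether every group can have its own error bound without paying for the number of groups. Joins are the obstacle. We would like to discard individuals who appear in too many groups. But under a join, deleting one individual changes the number of groups of arbitrarily many others, so this rule is itself highly sensitive.

We show that it can be done. Let $f_g$ be the count of group $g$, and let $\Delta_g(k)$ be the most that $f_g$ drops when $k$ individuals are removed. Let $\Delta_*(k)$ be the same quantity for the total count. Given public keys and a public bound $N$ on the number of solution mappings, our $\epsilon$-differentially private algorithm satisfies, for each $g$ with probability $1-\beta$,

$$|\mathcal A_g-f_g|=O\Big(\min\big\{\Delta_g\big(\lceil w_g\log^2(2w_g)\rceil\,k\big),\ \Delta_*(k)\big\}\Big),\qquad k=O\Big(\frac1\epsilon\log\frac{\log N}{\beta}\Big).$$

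The *width* $w_g$ measures in how many groups the participants of $g$ take part in the actual graph. For DISTINCT counts, $\Delta$ is a relaxation defined in Section 4.

The first term is the main contribution. It involves neither $d$ nor the size of anyone's contribution to another group. On a family of graphs with $n$ individuals, it gives error $O(\log\log n)$ in all groups but one, for constant $\epsilon$ and $\beta$. The approaches above guarantee only about $n^{1/4}$ or $n^{1/2}$ there. The second term keeps the error, on every graph, within a factor $O(1+\log\log N/\log(1/\beta))$ of that of elastic sensitivity.

Section 2 recalls the tools we use. Sections 3 and 4 describe the graphs, the queries and the measures of error. Section 5 constructs the algorithm, proves the main theorem and gives a variant for $\delta>0$. Section 6 contains lower bounds and comparisons. Sections 7 and 8 discuss related work and open problems.

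## 2. Preliminaries about Differential Privacy

### 2.1. Definition

We write $\log$ for the logarithm in base 2.

**Definition 1.** Given a symmetric relation $\sim$ on datasets, an algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(G)\in E]\le e^\epsilon\Pr[\mathcal A(G')\in E]+\delta$ for all $G\sim G'$ and all events $E$. When $\delta=0$ we call it *$\epsilon$-DP*.

**Theorem 1** (Composition [2, 6]). *Running algorithms that are $\epsilon_1$-DP, $\epsilon_2$-DP, and so on, possibly adaptively, is $(\sum_i\epsilon_i)$-DP. If $\frac12\sum_i\epsilon_i^2\le\rho$, it is also $(\rho+2\sqrt{\rho\ln(1/\delta)},\,\delta)$-DP for every $\delta\in(0,1)$.*

### 2.2. Realization via Log-concave Sampling

We will use the exponential mechanism [7] with a concave score. The next result, a special case of a theorem of Mangoubi and Vishnoi, makes it efficient while keeping $\delta=0$. As they do, we count arithmetic operations on real numbers.

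**Theorem 2** ([8, Theorem 2.1]). *Let $\varphi$ be a concave $\Lambda$-Lipschitz function on $[0,N]^d$, given by an evaluation oracle, and let $\gamma\in(0,1)$. One can sample from a density that is everywhere within a factor $e^{\pm\gamma}$ of the density proportional to $e^\varphi$. The expected number of operations and oracle calls is polynomial in $d$, $N$, $\Lambda$ and $\log(1/\gamma)$.*

## 3. Differential Privacy over RDF Graphs

A dp-schema [1] is a set of star-shaped patterns with disjoint sets of predicates. In a graph that complies with it, the predicate of a triple determines a star, and either the subject or the object of the triple is the value of that star's center. We call the pair (star, value of the center) an *individual*, and say that it *owns* the triple. All we need is that every triple has one owner, determined by the triple alone.

For a set $X$ of individuals, $G\setminus X$ denotes $G$ without the triples they own.

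**Definition 2** (Neighbors). Two compliant graphs satisfy $G\sim G'$ if $G\setminus\{u\}=G'\setminus\{u'\}$ for some individuals $u,u'$, which need not be present in the graphs.

This includes the replacement of one individual, which is the relation used in [1], as well as insertion and deletion. We put no bound on predicate multiplicities.

**Example 3.1.** In the running example of [1], a company owns its `employs` triples and a person owns their `livesIn` triples. Deleting a company with all its employment records gives a neighbor.

## 4. Queries

### 4.1. Supported queries

A query consists of a nonempty basic graph pattern $B$ of any shape, filters, grouping variables, and either COUNT or COUNT(DISTINCT $?x$). A filter is any polynomial-time predicate of the solution mapping alone. We regard the query as fixed.

The groups to be reported form a public set $\mathcal K$ of $d$ keys. An ungrouped query has $d=1$. Let $\Omega_g$ be the set of solution mappings that pass the filters and have key $g\in\mathcal K$.

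The *participants* of a mapping $\mu$ are the owners of the triples in $\mu(B)$. There are between $1$ and $|B|$ of them. The mappings of $G\setminus X$ are exactly the mappings of $G$ with no participant in $X$. The participants of a group are those of its mappings.

Each $\mu\in\Omega_g$ yields an *answer*. For COUNT the answer is $\mu$ itself, and for COUNT(DISTINCT $?x$) it is $(g,\mu(?x))$. The value to be released is $f_g$, the number of different answers in group $g$.

We also use the *merged group* $*$, with $\Omega_*=\bigcup_g\Omega_g$ and the same answers, so that $f_*=\sum_gf_g$. Everything below applies to it as a query with one group.

We assume a public integer $N\ge2$, and call $G$ *admissible* if $|\Omega_*|\le N$. Only accuracy depends on admissibility. In the setting of [1], the number $n$ of individuals is public and each owns at most some public number $\kappa$ of triples. There $N=(n\kappa)^{|B|}$ makes every graph admissible.

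### 4.2. Down sensitivity and width

**Definition 3** (Down sensitivity). A *selection* for $g$ picks one mapping for each answer of $g$. For an integer $k\ge1$, let

$$\Delta_g(k)=\min_{\text{selections}}\ \max_{|X|\le k}\ \#\{\text{selected mappings with a participant in }X\}.$$

For COUNT there is only one selection, and $\Delta_g(k)=\max_{|X|\le k}\big(f_g(G)-f_g(G\setminus X)\big)$. For DISTINCT, $\Delta_g(k)$ may exceed the true loss, but it is at most the value for the corresponding COUNT.

**Lemma 1.** *The function $\Delta_g$ is nondecreasing. For positive integers $a,k$, we have $\Delta_g(ak)\le a\Delta_g(k)$ and $\min\{k,f_g\}\le\Delta_g(k)\le f_g$.*

*Proof.* Monotonicity and $\Delta_g(k)\le f_g$ are immediate. To bound $\Delta_g(ak)$, use a selection that is optimal for $k$, and split $X$ into $a$ sets of size at most $k$. For the lower bound, take one participant from each of $\min\{k,f_g\}$ selected mappings. ∎

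**Definition 4** (Spread and width). The *spread* of an individual is the number of groups of $\mathcal K$ in which it participates. The *width* $w_g$ is the least integer $w\ge1$ such that at most $w$ participants of $g$ have spread greater than $w$.

The width of a nonempty group is at most the largest spread among its participants. It can be much smaller, because a few very broad participants are tolerated. On admissible graphs, $w_g\le N$.

**Example 4.1.** Count the mappings of $\{(?c,\texttt{employs},?p),(?p,\texttt{livesIn},?t)\}$, grouped by the town $?t$. Suppose everybody lives in one town. Suppose also that all but three of the companies employing residents of $g$ draw their staff from at most three towns. Then $w_g\le3$, whatever the rest of the graph looks like.

## 5. Towards a Separate Error Bound for Every Group

The construction has three layers. A linear program caps each individual's contribution to a group. A *probe* releases the capped counts of all groups at once. A *search* uses a few probes to find a good cap for each group.

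Throughout, $\epsilon\in(0,1]$, $\beta\in(0,1/8]$ and

$$L=\lceil\log N\rceil,\qquad r=\Big\lceil\log\frac{L+2}\beta\Big\rceil,\qquad k=\lceil r/\epsilon\rceil.$$

### 5.1. Capped counts

The following linear program comes from [9, 4]. For $z:\Omega_g\to\mathbb R_{\ge0}$, let $|z|$ be its total weight. Let $\ell_u(z)$ be the weight of the mappings in which $u$ participates.

**Definition 5.** We call $z$ a *$c$-packing* of $g$ if the mappings of each answer have total weight at most 1, and $\ell_u(z)\le c$ for all $u$. Let $F_g(c)$ be the largest weight of a $c$-packing.

**Lemma 2.** *The function $F_g$ is nondecreasing, concave and at most $f_g$. If $K\ge1$ is an integer and $c\ge\Delta_g(K)/K$, then $F_g(c)\ge f_g-\Delta_g(K)$.*

*Proof.* Concavity holds because the constraints are linear in $(z,c)$. Monotonicity and $F_g\le f_g$ are immediate.

Take a selection attaining $\Delta_g(K)$. While some individual participates in more than $c$ of the remaining selected mappings, delete those mappings. After $K$ such steps, $K$ individuals would account for more than $Kc\ge\Delta_g(K)$ selected mappings, which is impossible. So the process stops earlier, having deleted at most $\Delta_g(K)$ mappings. Giving weight 1 to the rest yields a $c$-packing. ∎

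### 5.2. Probing all groups at once

Fix caps $c_g\ge1$ for $g\in\mathcal K$, an integer $m\ge1$ and a budget $\alpha\in(0,1]$. For $y\in[0,N]^{\mathcal K}$, let $V_G(y)$ be the maximum of $\sum_g|z_g|/c_g$ over all families of $c_g$-packings $z_g$ such that

$$|z_g|\le y_g\quad\text{for every }g,\qquad\qquad\sum_g\frac{\ell_u(z_g)}{c_g}\le m\quad\text{for every }u.\tag{1}$$

An optimal solution of this program may change a great deal between neighbors, but its value cannot. We therefore never release a solution. We sample the limits $y$ instead, rewarding the weight they admit and charging for the weight they reserve.

**Definition 6.** Let $b=8m/\alpha$. The algorithm $\mathrm{Probe}((c_g),m,\alpha)$ outputs a sample $Y$ obtained from Theorem 2 with $\gamma=\alpha/4$ and

$$\varphi_G(y)=\frac1b\Big(2V_G(y)-\sum_g\frac{y_g}{c_g}\Big).$$

The function $V_G$ is concave, since its constraints are linear in $(z,y)$. It is nondecreasing in each $y_g$, and rescaling $z_g$ shows that its slope is at most $1/c_g$. Hence $\varphi_G$ is concave and $\sqrt d$-Lipschitz. Evaluating it takes one linear program of polynomial size.

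**Lemma 3.** *Probe is $\alpha$-DP.*

*Proof.* A feasible family for $G\setminus\{u\}$ is feasible for $G$. Conversely, take a feasible family for $G$ and set the weights of the mappings of $u$ to zero. The result is feasible for $G\setminus\{u\}$, and by (1) the objective drops by at most $m$. Thus

$$V_{G\setminus\{u\}}\le V_G\le V_{G\setminus\{u\}}+m.$$

For $G\sim G'$, both $V_G$ and $V_{G'}$ lie in the same such interval. So $|\varphi_G-\varphi_{G'}|\le2m/b=\alpha/4$, and the normalized densities differ by a factor of at most $e^{\alpha/2}$. The sampler contributes a factor $e^{\alpha/4}$ on each side. ∎

The usual analysis of the exponential mechanism loses a factor proportional to the dimension. The next lemma avoids this loss. Its key observation is that the second constraint in (1) is redundant for individuals of spread at most $m$.

**Lemma 4.** *Let $G$ be admissible and $g\in\mathcal K$. Each of the following inequalities fails with probability at most $1/300$.*

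1. *$Y_g\le F_g(c_g)+6bc_g$.*
2. *$Y_g\ge F_g(c_g)-7bc_g$, provided at most $b$ participants of $g$ have spread greater than $m$.*
3. *$Y_g\ge f_g-2\big(f_*-F_*(c)\big)-6bc$, provided $m=1$ and all caps equal $c$.*

*Proof.* We bound each failure probability by $e^{-6}$ under the exact density. This suffices, since $e^{1/4}e^{-6}<1/300$. Write $c=c_g$. We use the following fact three times: a variable with density proportional to $e^{-x/(bc)}$ on an interval $[0,a]$ exceeds $x\ge0$ with probability at most $e^{-x/(bc)}$.

(1) Condition on the other coordinates $y_{-g}$. For $y_g\ge F_g(c)$ the constraint $|z_g|\le y_g$ is redundant, so $V_G$ is constant in $y_g$. On this range the conditional density is proportional to $e^{-y_g/(bc)}$, and the fact applies.

(2) Call an individual *broad* if its spread exceeds $m$. Take an optimal $c$-packing of $g$, and set the weights of all mappings with a broad participant to zero. The resulting packing $z^\circ$ has weight $v\ge F_g(c)-bc$. We claim that

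$$V_G(y_g,y_{-g})=V_G(0,y_{-g})+y_g/c\qquad\text{for }0\le y_g\le v.\tag{2}$$

The inequality $\le$ follows by setting $z_g$ to zero in an optimal family.

For $\ge$, take an optimal family for $(0,y_{-g})$, and let $z_g$ be $z^\circ$ scaled down to weight $y_g$. The loads of broad individuals do not change. For any other individual, the sum in (1) has at most $m$ nonzero terms, each at most 1. So the new family is feasible, which proves (2).

By (2), for every $y_{-g}$ the conditional density on $[0,v]$ is proportional to $e^{y_g/(bc)}$. The fact, applied to $v-y_g$, gives $\Pr[y_g<v-6bc]\le e^{-6}$.

(3) In this case the feasible families are exactly the $c$-packings of the merged group that put weight at most $y_h$ on each group $h$. Let $D=f_*-F_*(c)$. An optimal $c$-packing of the merged group puts weights $p_h\le f_h$ on the groups, with $\sum_h(f_h-p_h)=D$. Scaling its part in each group $h$ to weight $\min\{y_h,p_h\}$ gives the left inequality in

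$$\sum_h\min\{y_h,f_h\}-D\ \le\ cV_G(y)\ \le\ \sum_h\min\{y_h,f_h\},$$

and the right one is immediate.

Now $2\min\{y,f\}-y=f-|y-f|$. Hence our density is at most $e^{2D/(bc)}$ times the product density on $[0,N]^{\mathcal K}$ proportional to $\prod_he^{-|y_h-f_h|/(bc)}$. Under that product density, the event $y_g<f_g-2D-6bc$ has probability at most $e^{-2D/(bc)-6}$. ∎

### 5.3. Searching for the caps

Trying every cap $2^0,\dots,2^L$ would cost a factor $L$. Since $F_g$ is concave, we can instead run a binary search on its slope. Each probe is correct only with constant probability, so we use the multiplicative-weights form of noisy binary search [10, 11]. Every group runs its own search, and all groups share the probes.

**Definition 7.** For an integer $m\ge1$ and $\eta\in(0,1]$, put

$$\alpha=\frac{\eta}{24r},\qquad b=\frac{8m}\alpha,\qquad T=\lceil7b\rceil,\qquad K=6T\le\frac{10^4\,mr}{\eta}.$$

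The algorithm $\mathrm{Search}(m,\eta)$ keeps, for each group, a weight on every index in $\{0,\dots,L\}$, initially 1. It performs $8r$ rounds of the following steps.

1. For each $g$, choose $j_g$ so that the indices $\le j_g$ and the indices $\ge j_g$ each carry at least half of the weight of $g$. Put $c_g=2^{j_g}$.
2. Draw $Y=\mathrm{Probe}((c_g),m,\alpha)$ and $Y'=\mathrm{Probe}((2c_g),m,\alpha)$.
3. For each $g$, record the estimate $Y_g-Tc_g$. If $Y'_g-Y_g>6Tc_g$, halve the weights of the indices $\le j_g$. Otherwise halve those of the indices $\ge j_g$.

The output for $g$ is its $r$-th largest estimate, or 0 if that estimate is negative.

**Lemma 5.** *$\mathrm{Search}(m,\eta)$ is $\eta$-DP. On an admissible graph, its output $Z_g$ for a group $g$ satisfies the following.*

1. *With probability at least $1-2^{-r}$, $Z_g\le f_g$.*
2. *If at most $m/\eta$ participants of $g$ have spread greater than $m$, then with probability at least $1-2^{-r}$, $f_g-4\Delta_g(K)\le Z_g\le f_g$.*

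*Proof.* The caps depend on the graph only through earlier probes. Privacy therefore follows from Lemma 3 and Theorem 1. We prove (2) first, and drop the subscript $g$.

*Most rounds are accurate.* Call a round with cap $c$ *clean* if

$$|Y-F(c)|\le Tc\qquad\text{and}\qquad|Y'-F(2c)|\le2Tc.$$

Since $m/\eta\le b$, Lemma 4 shows that, whatever happened before, a round is unclean with probability at most $4/300\le1/50$. The probability of $r$ or more unclean rounds is thus at most

$$\binom{8r}{r}50^{-r}\le(8e/50)^r\le2^{-r}.\tag{3}$$

Assume that fewer than $r$ rounds are unclean. In a clean round the estimate lies in $[f-E(c),\,f]$, where

$$E(c)=f-F(c)+2Tc.$$

So fewer than $r$ estimates exceed $f$, and $Z\le f$.

Let $\Delta=\Delta(K)$. If $f<K$, then $\Delta=f$ by Lemma 1, and $Z\ge0$ finishes the proof. Otherwise $1\le\Delta/K\le N$. Let $c^\circ=2^{j^\circ}$ be the least power of two that is at least $\Delta/K$. Then $0\le j^\circ\le L$. By Lemma 2 and $K=6T$,

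$$f-F(c^\circ)\le\Delta,\qquad Tc^\circ\le\Delta/3.\tag{4}$$

*The weight of $j^\circ$ is halved often.* Each round multiplies the total weight by at most $3/4$. The final total is at most $(L+1)(3/4)^{8r}\le2^r8^{-r}=2^{-2r}$. So the weight of $j^\circ$ is halved in at least $2r$ rounds, and at least $r$ of these are clean.

*Every such clean round has $E(c)\le4\Delta$.* In a clean round, $Y'-Y$ is within $3Tc$ of $F(2c)-F(c)$. The weight of $j^\circ$ can be halved in two ways.

- **Case $c\ge c^\circ$ and $Y'-Y>6Tc$.** By monotonicity and (4),
$$3Tc<F(2c)-F(c)\le f-F(c)\le\Delta.$$
Hence $E(c)\le5\Delta/3$.

- **Case $c\le c^\circ$ and $Y'-Y\le6Tc$.** Here $F(2c)-F(c)\le9Tc$. Either $c^\circ=c$ or $c^\circ\ge2c$, so concavity gives $F(c^\circ)-F(c)\le9T(c^\circ-c)$. By (4),
$$E(c)\le\Delta+9T(c^\circ-c)+2Tc\le\Delta+9Tc^\circ\le4\Delta.$$

Thus at least $r$ estimates are at least $f-4\Delta$, which proves (2).

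For (1), part 1 of Lemma 4 needs no assumption on spreads. It shows that each estimate exceeds $f$ with conditional probability at most $1/300$, and (3) applies again. ∎

Groups of very large width are better served by a common cap. The algorithm $\mathrm{Merged}(\eta)$ runs $\mathrm{Search}(1,\eta)$ on the merged group. In each round, with current cap $c$, it also draws a third probe $Y''$ on the true groups, with all caps $c$, $m=1$ and the same $\alpha$. It records $Y''_g-Tc$ for each $g$. Its output for $g$ is the $r$-th largest of these values, or 0 if that value is negative.

**Lemma 6.** *$\mathrm{Merged}(\eta)$ is $\eta$-DP. On an admissible graph, for each $g$, its output lies in $[f_g-8\Delta_*(K),\,f_g]$ with probability at least $1-2^{-r}$. Here $K$ is as in $\mathrm{Search}(1,\eta)$.*

*Proof.* There are $24r$ probes, each with budget $\eta/(24r)$, which gives privacy.

With a single group, no spread exceeds 1, so the proof of Lemma 5(2) applies to $*$. Call a round clean if it is clean for $*$ and, in addition, $Y''_g$ satisfies parts 1 and 3 of Lemma 4. A round is unclean with conditional probability at most $6/300=1/50$, so (3) still holds.

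In a clean round, the value recorded for $g$ is at most $f_g$. It is also at least $f_g-2(f_*-F_*(c))-2Tc\ge f_g-2E_*(c)$, where $E_*$ is the function $E$ of the merged group.

If $f_*<K$, then $f_g\le f_*=\Delta_*(K)$ and the lower bound is trivial. Otherwise the proof of Lemma 5 provides $r$ clean rounds with $E_*(c)\le4\Delta_*(K)$. ∎

### 5.4. The main theorem

It remains to choose $m$. By Lemma 5(1), a search whose $m$ is too small for a group is still unlikely to overestimate it. We can therefore try several values and keep the largest estimate, as R2T [4] does with caps.

**Theorem 3.** *Fix a query as in Section 4.1, a public set of $d$ keys, $N\ge2$, $\epsilon\in(0,1]$ and $\beta\in(0,1/8]$. There is an absolute constant $C$ for which the following hold.*

*(a) There is an algorithm $\mathcal A$ that is $\epsilon$-DP on all compliant graphs and has the following accuracy. For every admissible graph and every group $g$, with probability at least $1-\beta$,*

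$$0\ \le\ f_g-\mathcal A_g\ \le\ C\,\min\Big\{\Delta_g\big(\lceil w_g\log^2(2w_g)\rceil\,k\big),\ \Delta_*(k)\Big\}.$$

*(b) For any public integer $m\ge1$, the algorithm $\mathrm{Search}(m,\epsilon)$ is $\epsilon$-DP on all compliant graphs. On an admissible graph, each group with $w_g\le m$ has error at most $C\,\Delta_g(mk)$ with probability at least $1-\beta$, whatever the widths of the other groups.*

*Both algorithms run in expected time polynomial in $|G|$, $d$, $N$, $1/\epsilon$ and $\log(1/\beta)$.*

*Proof.* If $w_g\le m$, then at most $w_g\le m/\eta$ participants of $g$ have spread greater than $m$, for any $\eta\le1$. Part (b) now follows from Lemmas 5 and 1, because $K\le10^4mk$.

For (a), run $\mathrm{Merged}(\epsilon/2)$, and run $\mathrm{Search}(2^i,\eta_i)$ for $i=0,\dots,L$, where

$$\eta_i=\frac{\epsilon}{2(i+1)(i+2)}.$$

Let $\mathcal A_g$ be the largest of the $L+2$ outputs for $g$. The budgets sum to at most $\epsilon$, so $\mathcal A$ is $\epsilon$-DP.

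Fix $g$ and let $i=\lceil\log w_g\rceil\le L$. Apply Lemma 5(2) to search $i$, Lemma 5(1) to the other searches, and Lemma 6 to Merged. All their conclusions hold together except with probability $(L+2)2^{-r}\le\beta$. In that case

$$0\le f_g-\mathcal A_g\le\min\{4\Delta_g(K_i),\ 8\Delta_*(2\cdot10^4k)\},$$

where $K_i\le10^4\,2^ir/\eta_i$.

Since $2^i\le2w_g$ and $(i+1)(i+2)\le6\log^2(2w_g)$, we have $K_i\le24\cdot10^4\,w_g\log^2(2w_g)\,k$. Lemma 1 gives the claim with $C=10^6$.

The algorithms make $O(Lr)$ probes, and each takes expected polynomial time by Theorem 2. ∎

Replacing $\beta$ by $\beta/d$ makes the bounds hold for all groups simultaneously. We have not tried to optimize $C$.

### 5.5. Allowing $\delta>0$

With $\delta>0$, spread can be replaced by its square root, at the cost of logarithmic factors. Let $v_g$ be the least integer $v\ge1$ such that at most $v$ participants of $g$ have spread greater than $v^2$. Then $v_g\le w_g$. Also $v_g\le\lceil\sqrt\sigma\rceil$ if all participants of $g$ have spread at most $\sigma\ge1$.

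**Theorem 4.** *In the setting of Theorem 3, let $\delta\in(0,1/2)$. There is an $(\epsilon,\delta)$-DP algorithm, running in expected time polynomial in the same parameters and $\log(1/\delta)$, with the following accuracy. On an admissible graph, with probability at least $1-\beta$, its error in a given group $g$ is*

$$O\Big(\Delta_g\Big(\Big\lceil v_g\log(2v_g)\sqrt{\log(|B|N/\beta)\log(1/\delta)}\,\Big\rceil\,k\Big)\Big).$$

*Proof.* Put $\lambda=\lceil\log(2|B|N/\beta)\rceil$ and $\rho=\epsilon^2/(16\ln(1/\delta))$. For $i=0,\dots,L$, let

$$H_i=\lceil4^i/\lambda\rceil,\qquad m_i=\min\{4^i,6\lambda\},\qquad\eta_i=\sqrt{\frac{2\rho}{H_i(i+1)(i+2)}}.$$

At level $i$, assign the keys independently and uniformly to $H_i$ buckets. Run $\mathrm{Search}(m_i,\eta_i)$ with each nonempty bucket as its set of keys, using $r+1$ in place of $r$. For each group, output the largest of its $L+1$ results.

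The buckets do not depend on the graph, and $\frac12\sum_iH_i\eta_i^2\le\rho$. Since $\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon$, Theorem 1 gives privacy.

Fix $g$ and let $i=\lceil\log v_g\rceil$. Consider a participant of $g$ with spread at most $4^i$. The number of its other groups that fall in the bucket of $g$ is binomial with mean at most $\lambda$. This number reaches $6\lambda$ with probability at most $(e/6)^{6\lambda}\le2^{-\lambda}$.

The group has at most $|B|N$ participants. So, except with probability $\beta/2$, all but at most $v_g\le2^i$ of them have spread at most $m_i$ within the bucket.

Treating $4^i\le\lambda$ and $4^i>\lambda$ separately gives

$$2^i\le m_i\sqrt{H_i}\le9\cdot2^i\sqrt\lambda.$$

As $\eta_i\le H_i^{-1/2}$, the left inequality gives $2^i\le m_i/\eta_i$, so Lemma 5(2) applies. The right inequality gives $K=O\big(2^i(i+2)\sqrt{\lambda\ln(1/\delta)}\;r/\epsilon\big)$.

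Lemma 5(1) covers the other levels. The searches containing $g$ fail with total probability at most $(L+1)2^{-r-1}\le\beta/2$. Lemma 1 completes the proof. ∎

## 6. Evaluation

Our evaluation is analytical, and we have not implemented the algorithm. The lower bounds concern COUNT without DISTINCT and $\delta=0$. They hold regardless of running time.

### 6.1. A lower bound at every graph

The standard two-point argument shows that down sensitivity is the right unit of error for each group.

**Lemma 7.** *Consider a COUNT query, an $\epsilon$-DP algorithm, a graph $G$ and a group $g$. Let $k_0=\lceil\ln(1/\beta)/(4\epsilon)\rceil$, and let $\Delta=\Delta_g(k_0)$ be computed on $G$. There is a set $X$ of at most $k_0$ individuals, possibly empty, such that on $G\setminus X$ the error in $g$ is at least $\Delta/2$ with probability greater than $\beta$.*

*Proof.* Let $X$ attain $\Delta$, and suppose the claim fails for both $\emptyset$ and $X$. The event $|\mathcal A_g-f_g(G)|<\Delta/2$ then has probability at least $1-\beta$ on $G$, and at most $\beta$ on $G\setminus X$. Applying Definition 1 at most $k_0$ times gives $1-\beta\le e^{\epsilon k_0}\beta\le e\beta^{3/4}$. This is false for $\beta\le1/8$. ∎

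By Lemma 1, Theorem 3(a) is within a factor

$$O\Big(w_g\log^2(2w_g)\Big(1+\frac{\log\log N}{\log(1/\beta)}\Big)\Big)$$

of this bound, at every admissible graph and every group. The factor is constant for groups of constant width when $\beta\le1/\log N$. Lemma 7 applies even to an algorithm that spends its whole budget on $g$ alone.

### 6.2. The dependence on width is necessary

We next show that the product $mk$ in Theorem 3(b) cannot be reduced by more than a constant factor. The proof is a packing argument in the style of [12].

**Theorem 5.** *There is a grouped COUNT query with two triple patterns and one filter for which the following holds. Let $m\ge1$ be an integer, and put*

$$J=\lfloor\tfrac14\log N\rfloor,\qquad q=\lfloor1/(3\beta)\rfloor,\qquad n=\Big\lfloor\frac{m\ln(qJ)}{4\epsilon}\Big\rfloor.$$

*Assume $qJ>6^4$ and $nm\le\sqrt N$, and take $\mathcal K=\{1,\dots,mq\}$. Suppose that, on every admissible graph with $n$ individuals and all widths at most $m$, an $\epsilon$-DP algorithm has error at most $C'\Delta_g(K')$ with probability at least $1-\beta$ in each group $g$. Then*

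$$C'K'>\frac n2=\Omega\Big(\frac m\epsilon\log\frac{\log N}\beta\Big).$$

*Proof.* Use the single star $\{(?x,\texttt{tag},?g),(?x,\texttt{item},?o)\}$ as both schema and pattern. Filter by $?g\le{?o}<{?g}+1$ and group by $?g$. Divide the keys into $m$ blocks of $q$ keys.

A *word* specifies, for each block $i$, a key $g_i$ in that block and an exponent $j_i\in\{1,\dots,J\}$. There are $M^m$ words, where $M=qJ$. In the graph of a word, each of $n$ individuals has the tags $g_1,\dots,g_m$ and, for each $i$, $4^{j_i}$ distinct decimal items in $[g_i,g_i+1)$.

This graph is admissible, since $nm4^J\le N$, and every spread is $m$. We have $f_{g_i}=n4^{j_i}$ and $\Delta_{g_i}(K')\le K'4^{j_i}$. Every other group has $f_g=\Delta_g(K')=0$.

Suppose $C'K'\le n/2$. The intervals $[\frac12n4^j,\frac32n4^j]$ are pairwise disjoint and exclude 0. So we can decode $(g_i,j_i)$ whenever the guarantee holds for all $q$ keys of block $i$. This happens with probability at least $1-q\beta\ge2/3$. By Markov's inequality, with probability at least $1/3$ the decoded word is correct in at least $m/2$ blocks.

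Any two of these graphs differ by at most $n$ replacements. Run the algorithm on a fixed one of them. For every word, the decoded word agrees with it in at least $m/2$ blocks with probability at least $e^{-\epsilon n}/3$. But a decoded word agrees in this way with at most $2^mM^{m/2}$ words. Hence $M^me^{-\epsilon n}/3\le2^mM^{m/2}$, and

$$\epsilon n\ \ge\ \frac m2\ln M-m\ln6\ >\ \frac m4\ln M.$$

This contradicts the definition of $n$. ∎

The proof uses only replacements and bounded multiplicities, so it also applies in the model of [1].

### 6.3. Comparison with earlier mechanisms

*On every admissible graph.* Elastic stability serves in [1] as an upper bound on the number of solution mappings that change with one individual. Any such bound that covers the loss of an individual's mappings is at least $\Delta_*(1)$. Laplace noise scaled to it has error $\Omega(\Delta_*(1)\log(1/\beta)/\epsilon)$ at confidence $1-\beta$. Our error is at most $C\Delta_*(k)\le Ck\Delta_*(1)$, which is larger by at most a factor $O(1+\log\log N/\log(1/\beta))$.

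*On skewed graphs.* Our error can be far smaller.

**Example 6.1.** Take the query of Example 4.1 with $d$ towns, each having $d$ companies. In the first town every company has $d$ employees, and elsewhere every company has one. Everybody has one employer and lives in that employer's town. There are $n=\Theta(d^2)$ individuals, and we may take $N=2d^2$.

Each small town has $f_g=d$, $w_g=1$ and $\Delta_g(k)\le k$. A neighboring graph may contain a company with staff in every town, so the groups cannot be treated as disjoint in advance. For constant $\epsilon$ and $\beta$, the guarantees for a small town are as follows. The tilde hides factors polylogarithmic in $n$ and $1/\delta$.

| Mechanism | Privacy | Error in a small town |
|---|---|---|
| Elastic sensitivity [1] | $(\epsilon,\delta)$ | $\Omega(n^{1/2})$ |
| Vector mechanism [5] | $(\epsilon,\delta)$ | $\tilde O(n^{1/2})$ on average |
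| [4] per group, basic composition | $\epsilon$ | $\tilde O(n^{1/2})$ |
| [4] per group, advanced composition | $(\epsilon,\delta)$ | $\tilde O(n^{1/4})$ |
| Theorem 3(a) | $\epsilon$ | $O(\log\log n)$ |

## 7. Related Work

We consider first the work on database queries, and then the work on graphs from which some of our tools come.

### 7.1. SPARQL and SQL state of the art

The model of individuals is that of [1], whose mechanism adapts [3]. For one count, residual sensitivity [13] improves on elastic sensitivity. R2T, its doubly logarithmic refinement [4] and the Shifted Inverse mechanism [14] give guarantees in terms of down sensitivity. We claim no improvement over these for $d=1$.

The closest work on grouped joins is that of Dong, Sun and Yi [5], made more scalable by Qiu, Xiao and Yang [15]. Its $\ell_2$ error is $\tilde O(\sqrt d)$ times the largest $\ell_2$ contribution of an individual. We do not claim to beat that bound on every instance. Our gains are pure privacy and a bound for each group.

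When every record has a single owner, each user's data can be trimmed independently. Wilson et al. [16] limit both the number of groups per user and the contribution to each group. The constraints of our probe are a fractional form of these two limits. Liu et al. [17] study the choice of one contribution bound for a histogram. Parallel composition [18] and individual privacy accounting [19] also exploit the fact that a record affects few outputs. Here a solution mapping has several owners, and an individual's spread depends on the data of others.

### 7.2. Privacy in Social Graphs

Capping contributions by a linear program goes back to work on node privacy [9], and a related construction appears in [20]. Another approach to node privacy first projects the graph in a stable way; see Aden-Ali et al. [21] for recent work. We construct no stable projection.

Borgs et al. [22] extend any private algorithm from a subset of inputs to all inputs, without a guarantee of efficiency. That extension preserves the output when the whole input is well behaved. Lemma 4 preserves the accuracy of one group when only that group is well behaved.

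Running the exponential mechanism on the value of a convex program is an established technique [23]. To our knowledge, the score in Definition 6, the identity (2) and the resulting bounds for each group over general joins are new.

## 8. Conclusions

A grouped SPARQL count with public keys and a public bound on the number of solution mappings can be released under pure differential privacy in expected polynomial time, with the error of each group governed by its own down sensitivity and width. For counts without DISTINCT, the dependence on width, privacy, confidence and $N$ is optimal in the worst case, up to a squared logarithm of the width.

Three problems remain open. The first is whether that logarithmic factor is needed when the width is unknown. The second is how far the measure $\Delta_g$ can be tightened for DISTINCT counts in polynomial time. The third is practical: our constants are large and a probe solves many linear programs, so a query engine would need a faster sampler.
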